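# Minimax Estimation of Stream Expression Cardinalities by Local Unions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal S$ be any set expression over streams $\mathcal T_1,\dots,\mathcal T_J$ whose union has $N$ elements. From continuous Flajolet-Martin sketches with $m$ buckets, the proportional-union estimator of Chen, Cao and Bu estimates $|\mathcal S|$ with variance about $N|\mathcal S|/m$. We improve this bound without changing the sketch, assuming ideal hashing and independent exponential buckets.

For $m\ge51\log(2J)$ we give an exactly unbiased, polynomial-time estimator with variance $O(\mathcal E/m)$. Here $\mathcal E\le\sum_j|\mathcal T_j|^2$ counts the ordered pairs of elements that share a stream, and the implied constant is absolute but large. The gain can be a factor of order $J$. For every system of streams, after its elements are replicated, $\mathcal E/m$ is the optimal worst-case order over its substreams and all expressions. This holds among unbiased estimators, and among all estimators if $m\ge J$.

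With about $\log J$ values per bucket, the method matches the order of the bottom-$k$ variance when $|\mathcal S|=\Omega(N)$ and can improve it by a factor of order $\sqrt J$. A second unbiased, polynomial-time estimator attains the Cramér-Rao bound as $m\to\infty$ for every fixed system and expression.

## 1. INTRODUCTION

A network with many monitored links produces one stream of flow identifiers per link. An operator may ask how many flows were seen on exactly one link, or how many entered a region and never left it. Each question asks for the cardinality of an expression built from unions, intersections and differences. It must be answered from small sketches that were formed before the question was known.

Chen, Cao and Bu [3] studied this problem for the continuous Flajolet-Martin (FM) sketch, which keeps one minimum hash value per bucket and is closely related to MinHash [2, 4]. Their *proportional-union* estimator multiplies an estimate of $N$ by the fraction of buckets whose overall minimum belongs to $\mathcal S$. Their main result [3, Theorem 3] is that its relative mean square error is about $1/(mp)$, where $p=|\mathcal S|/N$. They compared it with maximum likelihood for two streams and left the case of more streams open.

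Later work sharpened the analysis for two streams [9, 11], developed pseudo-likelihood and reweighting methods for unions and intersections [19], and shortened the registers [11, 22]. Lower bounds for intersection summaries appear in [17]. For arbitrary expressions, Lemiesz [14, 15] gave unbiased estimators that again use the overall minimum of each bucket. Cohen and Kaplan [6] showed how to use more of a *bottom-$k$* sketch, an approach that the theta-sketch framework [10] generalizes. They noted that they knew no corresponding improvement for sketches with one minimum per bucket.

The overall minimum is only one of up to $J$ values in a bucket. The others are hard to use because they reveal only part of an element's memberships, and one missing membership can change the value of an expression. We show how to use them for every expression, with a constant that does not depend on $J$.

### 1.1 Our Contributions

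All results on FM sketches use the model of Section 2.2. Put

$$\mathcal E=\sum_{x}\Big|\bigcup_{j:\,x\in\mathcal T_j}\mathcal T_j\Big|,\qquad q=\mathcal E/N^2\in[1/J,1],$$

where $x$ ranges over the union. Thus each element is charged the size of its own *local union*.

1. For $m\ge51\log(2J)$, our *local-union* estimator is unbiased and has variance $O(\mathcal E/m)$ for every expression (Theorem 1). For $m\ge\max\{102\log(2J),1/p\}$, a combined estimator has relative mean square error
$$O\Big(\frac1{mp}\min\Big\{1,\frac qp\Big\}\Big)$$
(Theorem 2). This is never of larger order than the bound of [3]. If the streams have equal sizes and each element lies in at most $d$ of them, then $q\le d^2/J$.
2. The order $\mathcal E/m$ is optimal for the substreams of every sufficiently replicated system, already for the symmetric difference (Theorem 3). For biased estimators this assumes $m\ge J$.
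3. Theorems 1 and 3 extend to $r$ values per bucket. With $k\ge C\log^2(2J)$ values per stream, a suitable $r$ gives variance $O(k^{-1}\sum_x\max_{j:x\in\mathcal T_j}|\mathcal T_j|)$. The bottom-$k$ estimators for general expressions [6, 10] have variance of order $k^{-1}|\mathcal S|\max_j|\mathcal T_j|$, which can be larger by a factor of order $\sqrt J$. When $|\mathcal S|$ is small, theirs can be smaller.
4. A different unbiased estimator runs in polynomial time and asymptotically attains the Cramér-Rao bound for any fixed streams and expression (Theorem 4).

The constants in Theorems 1 and 2 are large, so these theorems concern orders of growth. We report no experiments and treat insertions only.

### 1.2 Paper Outline

Section 2 gives the statistical tools and the sketch. Section 3 develops the estimator, Section 4 studies its optimality, and Section 5 compares it with earlier methods. Section 6 concludes, and the appendix contains the proofs.

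### 1.3 Notations

Write $[J]=\{1,\dots,J\}$ and $n_j=|\mathcal T_j|$. Empty streams are discarded. The *type* of an element is $A_x=\{j:x\in\mathcal T_j\}$. The number of elements of type $A$ is $\lambda_A$, and $\lambda(u)=\sum_A\lambda_Au(A)$.

An expression is a function $f:2^{[J]}\to\{0,1\}$ with $f(\emptyset)=0$, so that $|\mathcal S|=\lambda(f)$. We access $f$ only by evaluating it. Logarithms have base 2, $C$ denotes absolute constants, and $\|X\|_2=(\mathrm EX^2)^{1/2}$. Running times count operations on real numbers.

## 2. PRELIMINARIES

### 2.1 Statistical Inference and Lower Bounds

An estimator is a possibly randomized function of the sketches. We use the standard two-point bounds (see [20, Chapter 2]). Suppose that two inputs have values of $|\mathcal S|$ differing by $\Delta$, and that their sketches have Kullback-Leibler divergence at most $\beta\le1/2$ nats. Then, on one of the two inputs,

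$$\text{MSE}\ge\Delta^2/16\ \text{ for any estimator},\qquad \text{variance}\ge\Delta^2/(8\beta)\ \text{ for an unbiased one}.\tag{1}$$

The first bound follows from Pinsker's inequality. For the second, let $V_0,V_1$ be the variances and let $H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le\beta$. Centering the estimator at the midpoint and applying Cauchy-Schwarz gives $\Delta^2\le2H^2(V_0+V_1+\Delta^2/2)$.

### 2.2 Continuous Flajolet-Martin Sketches

For each element and each of $m$ buckets, an ideal hash function supplies an independent unit-rate Poisson process on $(0,\infty)$. A bucket of *depth* $r$ stores, in sorted order, the $r$ smallest points supplied by the elements of the stream. All streams use the same hash function.

For $r=1$ the sketch stores minima of independent exponentials, as in [4, 14]. Its law is the Marshall-Olkin distribution [16]. The analysis in [3] uses this law to approximate a sketch that sends each element to a single bucket. We take the law as exact and do not study that approximation. Larger $r$ gives a variant of the order-statistic sketches of [13].

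Fix a bucket and view hash values as times. Elements of type $A$ arrive at rate $\lambda_A$. Let $Y_j$ be the last value stored by stream $j$, and put

$$Y_B=\min_{j\in B}Y_j,\qquad R_t=\{j:Y_j\ge t\}.$$

The streams in $R_t$ are *open* at time $t$. An arrival of type $A$ at time $t$ is stored by exactly the streams in $B=A\cap R_t$. If $B\ne\emptyset$, the sketches show the *record* $(t,B)$.

The first record of a bucket shows the full type of a uniformly random element, independently of its $Exp(N)$ time. Suppose the first records of $m\ge3$ buckets are $(t_i,A_i)$. For any real function $u$ on types, define

$$\mathrm{PU}(u)=\frac{m-1}{\sum_it_i}\cdot\frac1m\sum_iu(A_i).$$

The moments of the gamma distribution give

$$\mathrm E\,\mathrm{PU}(u)=\lambda(u),\qquad \operatorname{var}\mathrm{PU}(u)\le\frac{N\lambda(u^2)}{m-2}.\tag{2}$$

This is the unbiased form of the proportional-union estimator [3, 14].

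The next lemma is the mean and isometry formula for compensated Poisson integrals [1, Chapter II].

**Lemma 1.** *Give each record an independent copy $\omega$ of an auxiliary random variable. Let $g(t,B,\omega)$ be bounded and predictable (determined by the arrivals before $t$), and let it vanish for $B=\emptyset$. Then*

$$\sum_{\text{records}}g(t,B,\omega)-\sum_A\lambda_A\int_0^\infty\mathrm E_\omega\, g(t,A\cap R_t,\omega)\,dt$$

*has mean zero and variance $\sum_A\lambda_A\mathrm E\int_0^\infty g(t,A\cap R_t,\omega)^2dt$.*

Define the *closing rate* $\Lambda(B)$ by $\Pr(Y_B>1/\Lambda(B))=e^{-1}$, with $\Lambda(\emptyset)=0$. It is nondecreasing in $B$, and $\Lambda(\{j\})$ is proportional to $n_j$. For any depth, put

$$\mathcal E_r=\sum_x\Lambda(A_x).$$

For $r=1$ we have $\Lambda(B)=|\bigcup_{j\in B}\mathcal T_j|$, so $\mathcal E_1=\mathcal E$.

**Lemma 2.** *For nonempty $B$ and $t>0$:*

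*(a) $\Pr(Y_B\le t)\le2\Lambda(B)t$ and $\Pr(Y_B>t)\le e^{1-\Lambda(B)t}$.*

*(b) $\Pr\big(\Lambda(B\cap R_t)\le\Lambda(B)/8\big)\le4t\max_{j\in B}\Lambda(\{j\})$.*

*(c) $\Lambda(B)\le\frac5r\big(\sum_{j\in B}n_j^r\big)^{1/r}$ and $\mathcal E_r\ge N^2/(erJ^2)$.*

## 3. LOCAL UNION METHOD

### 3.1 Set Expressions over Two Streams

We first explain the idea informally, for $r=1$ and $n_1\le n_2$. Write

$$f(A)=f(A\cap\{1\})+\big[f(A)-f(A\cap\{1\})\big].$$

The first term can be counted from stream 1 alone, in a window of times near $c/n_1$, where $c$ is a small constant. The second vanishes unless $2\in A$, so it can be counted in a window near $c/n_2$. A count of arrivals divided by the window length estimates a cardinality.

Occasionally a stream closes before the window ends, and some arrivals are then missed or misread. However, we see when this happens, and we can compute the resulting error as a function of the unknown type. We ask the next bucket to estimate that error along with its own share of $f$.

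### 3.2 Set Expressions over Multiple Streams

Let $M=\lfloor m/17\rfloor$. We use $8M$ buckets to order the streams, $6M$ for $2M$ rounds, and three for a final correction.

**Order.** Let $G_j$ be the sum of the smallest values of stream $j$ in the first $8M$ buckets. Relabel the streams so that $G_1\ge\dots\ge G_J$. They are then approximately in increasing order of size.

A *prefix* of $B$ is a nonempty set $B\cap[j]$, and $\mathrm{pre}(B)$ is the family of all its prefixes. A *run* is a family of consecutive prefixes of one set. For a function $a$ on nonempty sets, put $a(\mathcal R)=\sum_{P\in\mathcal R}a(P)$. Define

$$\partial f(P)=f(P)-f(P\setminus\{\max P\}).$$

By telescoping, $\partial f(\mathrm{pre}(B))=f(B)$, and $|\partial f(\mathcal R)|\le1$ for every run $\mathcal R$.

**One round.** A round uses three new buckets. Two of them, with values $Y'$ and $Y''$, define $Z(P)=\max(Y'_P,Y''_P)$. Let $W_\ell=(2^\ell,2^{\ell+1}]$, and let $w(P)$ be the integer $\ell$ with $cZ(P)\in W_\ell$. The absolute constant $c$ is fixed below. Note that $Z$ and $w$ are nonincreasing in $P$.

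The third bucket is the *working bucket*, with open sets $R_t$. Given a target $a$, assign to its record $(t,B)$ the value

$$g^a(t,B)=2^{-\ell}\,a\big(\{P\in\mathrm{pre}(B):w(P)=\ell\}\big),\qquad t\in W_\ell.\tag{3}$$

To see what this estimates, let $U$ be uniform on $(1,2]$, put $t_\ell=U2^\ell$, and define

$$Ka(P)=\sum_\ell a(P\cap R_{t_\ell})\,\mathbf 1\big[\max P\in R_{t_\ell},\ w(P\cap R_{t_\ell})=\ell\big].$$

The prefixes of $A\cap R$ are the sets $P\cap R$ with $P\in\mathrm{pre}(A)$ and $\max P\in R$, each occurring once. Therefore

$$\int_0^\infty g^a(t,A\cap R_t)\,dt=\mathrm E_U\,Ka(\mathrm{pre}(A)).\tag{4}$$

The error operator is $D=I-K$. If $P\subseteq R_{t_{w(P)}}$, the term $a(P)$ cancels. Hence, for a run $\mathcal R$,

$$Da(\mathcal R)=\sum_\ell\big(a(\mathcal R_\ell^+)-a(\mathcal R_\ell^-)\big),\tag{5}$$

where

$$\mathcal R_\ell^+=\{P\in\mathcal R: P\not\subseteq R_{t_\ell},\ w(P)=\ell\},$$

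$$\mathcal R_\ell^-=\{P\cap R_{t_\ell}:P\in\mathcal R,\ P\not\subseteq R_{t_\ell},\ \max P\in R_{t_\ell},\ w(P\cap R_{t_\ell})=\ell\}.$$

By monotonicity of $w$, these families are again runs. We call the nonempty ones the *children* of $\mathcal R$.

**Carrying the error.** Let $\alpha_i=1/M$ for $i\le M$, and $\alpha_i=0$ otherwise. Let $D_i$ be the error operator of round $i$, formed with an independent uniform variable $U_i$. Define

$$\tilde a_1=\alpha_1\partial f,\qquad \tilde a_{i+1}=\alpha_{i+1}\partial f+D_i\tilde a_i\quad(1\le i\le2M).\tag{6}$$

The first $M$ rounds share the target. The remaining rounds only reduce the error.

**Algorithm 1: Local-Union Estimator**

1. Order the streams as above.
2. For $i=1,\dots,2M$ and each record $(t,B)$ of the working bucket of round $i$, compute $g^{\tilde a_i}(t,B)$ from (3), (5) and (6). Use a **new independent vector** $\omega=(U_1,U_2,\dots)$ for each record.
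3. In three more buckets, let $\widehat N$ be $2$ divided by the sum of the first record times. Let $A^*$ be the type in the first of these records. Compute $\widehat N\,\tilde a_{2M+1}(\mathrm{pre}(A^*))$ with a new $\omega$.
4. Return the sum $\widehat{|\mathcal S|}^{(LU)}$ of the values from steps 2 and 3.

The analysis rests on the fact that recursion (5) dies out. Call $\lfloor\log\Lambda(P)\rfloor$ the *level* of $P$, and call a run *flat* if all its members have the same level. Splitting the children by level gives the *flat children*. Levels are used only in the analysis. Let $\kappa=\max_{i\le j}n_i/n_j\ge1$ measure the error in the ordering.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Given the ordering, the number $X$ of flat children of any fixed flat run in one round satisfies $\|X\|_2\le C_1\sqrt{c\kappa}$.*

We fix $c=1/(24C_1^2)$.

**Theorem 1.** *Let $m\ge51\log(2Jr)$. For all streams and every expression, the local-union estimator is unbiased and*

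$$\operatorname{var}\widehat{|\mathcal S|}^{(LU)}\le\frac{C\,\mathcal E_r}{m}\le\frac{5C}{mr}\sum_x\Big(\sum_{j\in A_x}n_j^r\Big)^{1/r}.$$

*In expectation it uses $O(mrJ)$ evaluations of $f$ and $O(mrJ^3)$ other operations. In particular:*

- *For $r=1$, the variance is at most $C\mathcal E/m\le C\min\{N^2,\sum_jn_j^2\}/m$.*
- *For $r\ge\log J$, it is at most $\frac{10C}{mr}\sum_x\max_{j\in A_x}n_j$.*

For small $|\mathcal S|$ the proportional-union bound can be better. The sketches themselves can decide which estimator to use.

**Theorem 2.** *Let $r=1$ and $m\ge102\log(2J)$. There is an unbiased estimator, with expected polynomial running time, whose variance for all streams and every expression is at most*

$$\frac{CN^2}{m}\min\Big\{q,\ p+\frac1m\Big\}.$$

**Proof.** Let $m'=\lfloor m/6\rfloor$. Among $m'$ buckets, let $X_p$ count those whose first type satisfies $f$. Among $m'$ further pairs of buckets, let $X_q$ count the pairs whose first types intersect. These counts are independent binomials with success probabilities $p$ and $q$.

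On the remaining buckets, use $\mathrm{PU}(f)$ if $X_q>X_p$, and Algorithm 1 otherwise. The result is unbiased. A binomial $X$ with parameters $m'$ and $s>0$ satisfies $\mathrm E[1/(X+1)]\le1/(m's)$. Thus

$$\Pr(X_q>X_p)\le\mathrm E\frac{X_q}{X_p+1}\le\frac qp,\qquad \Pr(X_q\le X_p)\le\mathrm E\frac{X_p+1}{X_q+1}\le\frac{p+1/m'}q.$$

The two conditional variances are $O(N^2p/m)$ and $O(N^2q/m)$. Multiply each by the smaller of $1$ and the corresponding probability bound, and add. If $p=0$, the first variance is zero. □

### 3.3 Memory Requirement

By Theorem 2, relative standard error $\delta\le1$ is achieved with

$$m=O\big(\delta^{-2}\min\{p^{-1},\,qp^{-2}\}+\log(2J)\big)$$

buckets, compared with $\delta^{-2}p^{-1}$ in [3]. As in that paper, we can store rounded logarithms. We let the precision grow so that the rounding error is controlled.

**Proposition 1.** *Let $r=1$ and $0<\gamma<1/2$, and let $\bar N\ge\max(N,4)$ be known. Rounding to $O(\log(mJ/\gamma)+\log\log\bar N)$ bits per bucket allows one to generate sketches whose joint law is within total variation $\gamma$ of the exact law.*

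Rounding commutes with taking minima, so the rounded sketch can be updated and merged. Every error probability obtained from Theorem 2 by Chebyshev's inequality increases by at most $\gamma$.

## 4. EFFICIENCY OF THE LOCAL UNION METHOD

We first show that $\mathcal E_r$ is the right quantity for every pattern of overlaps. Given a system of streams, replace each element by $L$ distinct copies. This multiplies $\mathcal E_r$ by $L^2$. Let $\mathcal C_L$ consist of all systems obtained by then deleting elements from individual streams.

Deletions cannot increase $\mathcal E_r$. So, under the hypothesis of Theorem 1, the variance is at most $CL^2\mathcal E_r/m$ throughout $\mathcal C_L$, for every expression.

**Theorem 3.** *Fix any system of streams and any $m$ and $r$. There is an integer $L_0$ such that the following holds for every multiple $L$ of $L_0$, with $\mathcal S$ the symmetric difference of the $J$ streams. Every estimator that is unbiased on $\mathcal C_L$ has mean square error at least*

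$$2^{-12}L^2\mathcal E_r/m$$

*on some member of $\mathcal C_L$. Unbiasedness is not needed if $m\ge\max_x\Lambda(A_x)^2/\mathcal E_r$. For $r=1$, this condition holds whenever $m\ge J$.*

Theorems 1 and 3 concern worst-case orders. We next consider the exact asymptotic variance for a given system and expression, with $r=1$.

Put $\pi=\lambda/N$. For nonempty $R$, let $\tau_R$ be the time a bucket spends with $R_t=R$. Let $\Pi_R$ be the orthogonal projection in $L^2(\pi)$ onto the functions of $A\cap R$ that vanish when $A\cap R=\emptyset$. Define

$$\mathcal I=\sum_{R\neq\emptyset}\mathrm E[\tau_R]\,\Pi_R,\qquad V=N\langle f,\mathcal I^{-1}f\rangle_\pi .$$

The term $R=[J]$ gives $\mathcal I\succeq N^{-1}I$, so $V\le N|\mathcal S|$.

Treat the nonzero $\lambda_A$ as real parameters, and perturb them to $\lambda_A(1+sh(A))$. The score of one bucket at $s=0$ is the compensated sum of Lemma 1 with $g=\Pi_{R_t}h$. Its variance is $N\langle h,\mathcal Ih\rangle_\pi$, while the derivative of $|\mathcal S|$ is $N\langle f,h\rangle_\pi$. Optimizing over $h$ shows that the Cramér-Rao bound is $V/m$, even if the set of types that occur is known.

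**Theorem 4.** *For $r=1$ and $m\ge12$, there is an exactly unbiased estimator computable with $\mathrm{poly}(m,J)$ operations and evaluations of $f$. For every fixed system and expression, $m$ times its variance tends to $V$ as $m\to\infty$.*

Likelihood estimation for Marshall-Olkin models is classical [18], and the construction follows the one-step principle [21, Section 5.7]. The contribution here is exact unbiasedness and polynomial time for all $J$, although there can be $2^J-1$ parameters. Unlike Theorem 1, Theorem 4 is not claimed to be uniform over systems.

## 5. COMPARISONS WITH EXISTING METHODS

### 5.1 Methods based on Bottom-$k$ Sketches

For general expressions, the short combination of [6] and the theta sketch [10] use the elements below the smallest of the streams' thresholds. Write $n_{\max}=\max_jn_j$. When $\log J\ll k\ll n_{\max}$, their variance has order $|\mathcal S|n_{\max}/k$. The long combination of [6] uses all stored elements, but applies to selections from a union.

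With $r=\lceil\log(2J)\rceil$ and $k=mr$, our bound is $O(Nn_{\max}/k)$ at worst. It therefore matches theirs in order whenever $|\mathcal S|=\Omega(N)$, and Table 1 shows that it can be much smaller.

Several of our ingredients have precedents. Cohen and Kaplan use partially observed elements in [7] and dyadic telescoping in [8]. Martingale estimators for one stream appear in [5]. Recursion (6) is a Neumann series, evaluated by sampling in the manner of von Neumann and Ulam [12]. To our knowledge, the carrying of errors between buckets, Lemma 3 and the matching bounds in terms of $\mathcal E_r$ are new.

### 5.2 Arbitrary Sketches

A routine information argument shows that no change of sketch can greatly improve the bound $\sum_jn_j^2/m$ as a function of the stream sizes.

**Proposition 2.** *Let $n_1\ge\dots\ge n_J\ge4s$. Any method that summarizes each stream separately in $s$ bits, with shared randomness, has mean square error at least $\sum_{j\ge2}n_j^2/(256s)$ for the union of some streams with $|\mathcal T_j|\le n_j$.*

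For comparison, take $\gamma=1/(mJ)$ in Proposition 1 and clip our estimate to $[0,\sum_jn_j]$. The mean square error remains $O(\sum_jn_j^2/m)$. So, in the range of Proposition 2 and when $n_1^2=O(\sum_{j\ge2}n_j^2)$, we are within a factor $O(\log(mJ)+\log\log\bar N)$ of the best possible worst-case error for the same memory.

### 5.3 Performance Comparison

In the example of Table 1, one stream has size $n\sqrt J$ and the others have size $n$. Both $N$ and $|\mathcal S|$ have order $Jn$, and $k$ is in the range required by each method.

| Method | Order of variance bound | Example |
|---|---|---|
| Proportional union [3, 14] | $N\lvert\mathcal S\rvert/k$ | $J^2n^2/k$ |
| Bottom-$k$, general expressions [6, 10] | $n_{\max}\lvert\mathcal S\rvert/k$ | $J^{3/2}n^2/k$ |
| Local union, $r=1$ | $\mathcal E/k$ | $Jn^2/k$ |
| Local union, $r=\lceil\log(2J)\rceil$ | $\sum_x\max_{j\in A_x}n_j/k$ | $Jn^2/k$ |

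Table 1: Variance with $k$ stored values per stream.

## 6. CONCLUSION

With independent buckets and $m\ge51\log(2J)$, every set expression can be estimated from continuous FM sketches with variance $O(\mathcal E/m)$. This is at most a constant times the total variance of counting the streams separately, and it is optimal in the sense of Theorem 3. It remains open to obtain small constants and to remove the logarithmic lower limit on $m$.

## 7. APPENDIX

### 7.1 Proof of Lemma 2

(a) If every stream in $B$ has fewer than $r$ points in $(0,s+t]$, the same is true in $(0,s]$ and in $(s,s+t]$. Hence

$$\Pr(Y_B>s+t)\le\Pr(Y_B>s)\Pr(Y_B>t).$$

This gives $\Pr(Y_B>t)\le e^{-\lfloor\Lambda t\rfloor}$, where $\Lambda=\Lambda(B)$. For $t\le1/\Lambda$, put $i=\lfloor1/(\Lambda t)\rfloor$. Then $e^{-1}\le\Pr(Y_B>t)^i$, so $\Pr(Y_B\le t)\le1/i\le2\Lambda t$. For larger $t$ this bound is trivial.

(b) Let $F$ be the event in question, and suppose its probability exceeds the stated bound. By (a), $\Pr(j\in R_t\mid F)\ge1/2$ for each $j\in B$.

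Take an independent bucket $Y'$ and put $s=1/\Lambda(B)$. With probability $1-e^{-1}$, some $j\in B$ has $Y'_j\le s$. Considering the least such $j$ gives

$$\Pr(Y'_{B\cap R_t}\le s\mid F)\ge(1-e^{-1})/2>1/4.$$

But (a) bounds this probability by $2s\Lambda(B)/8=1/4$, a contradiction.

(c) We have $\Pr(Y_j\le t)\le(n_jt)^r/r!\le(en_jt/r)^r$. A union bound at $t=1/\Lambda(B)$ gives the first claim, since $e/(1-e^{-1})<5$.

Since $\mathrm EY_j=r/n_j$, Markov's inequality gives $\Lambda(\{j\})\ge n_j/(er)$. Thus

$$\mathcal E_r\ge\frac1{erJ}\sum_x\sum_{j\in A_x}n_j=\frac1{erJ}\sum_jn_j^2\ge\frac{N^2}{erJ^2}.\qquad\square$$

### 7.2 Proof of Lemma 3

Let the run be $P_1\subset\dots\subset P_h$, with level $b_0$. A flat child is specified by its sign, its index $\ell$ and its level $b\le b_0$. Positive children have $b=b_0$. Fix such a triple and put $y=2^{\ell+b}/c$. We give two necessary conditions for this child to exist.

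*Condition on the window buckets.* Fix $U$ and the working bucket. Consider the chain of sets $P_s$ for a positive child, or $P_s\cap R_{t_\ell}$ for a negative one. Let $Q$ be its smallest member with $\Lambda(Q)\ge2^b$. If there is none, the child does not exist.

Every member of the child contains $Q$, so existence requires $cZ(Q)>2^\ell$. By Lemma 2(a), this has conditional probability at most $2e^{1-y}$.

*Condition on the working bucket.* Fix $U$ only. Any child requires $P_h\not\subseteq R_{t_\ell}$. For $b\ge b_0-3$, this has probability at most

$$2\cdot2^{b_0+1}\cdot2^{\ell+1}\le64cy.$$

For $b\le b_0-4$, the child is negative. It contains a set $P_s\cap R_{t_\ell}$ with closing rate below $2^{b+1}\le\Lambda(P_1)/8$. Hence $\Lambda(P_1\cap R_{t_\ell})\le\Lambda(P_1)/8$. Put $\nu=\max_{j\in P_1}\Lambda(\{j\})$. By Lemma 2(b), this event has probability at most

$$4\cdot2^{\ell+1}\nu=8cy\,\nu2^{-b}.$$

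Moreover, that set contains $\max P_s$, which comes no earlier in the order than any member of $P_1$. Thus $2^{b+1}>\nu/\kappa$. Only levels with $\nu2^{-b}<2\kappa$ can occur.

*Summation.* The probability that the child exists is at most the product of the two bounds. For fixed $b$, the values of $y$ form a geometric progression of ratio 2. So $\sum_\ell(2ye^{1-y})^{1/2}$ is bounded by an absolute constant. There are five pairs of sign and level with $b\ge b_0-3$. Minkowski's inequality now gives

$$\|X\|_2\le C\sqrt c\,\Big(5\cdot8+\sum_{b:\ \nu2^{-b}<2\kappa}\sqrt{8\nu2^{-b}}\Big)\le C_1\sqrt{c\kappa}.\qquad\square$$

### 7.3 Proof of Theorem 1

The hypothesis gives $M\ge2\log(2Jr)$.

**Step 1: the ordering.** Put $\xi_j=n_jG_j/(8M)$. Before relabeling, each $\xi_j$ is a gamma variable with shape $8M$ and mean 1. Therefore

$$\mathrm E\xi_j^{4M}\le(3/2)^{4M},\qquad \mathrm E\xi_j^{-4M}\le2^{4M}.$$

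The ordering rule gives $\kappa\le\max_{i,j}\xi_i/\xi_j$. By Cauchy-Schwarz, $\mathrm E\kappa^{2M}\le J^23^{2M}\le6^{2M}$. With $\rho=C_1\sqrt{c\kappa}$, it follows that

$$\|\rho^d\|_2\le2^{-d}\qquad(0\le d\le2M).\tag{7}$$

**Step 2: the carried error.** Condition on the ordering. Let $\sigma_i$ be the maximum of the conditional norm $\|\tilde a_i(\mathcal R)\|_2$ over flat runs $\mathcal R$.

The children in round $i$ are independent of $\tilde a_i$. By (5), (6), conditional Minkowski and Lemma 3, we get $\sigma_{i+1}\le\alpha_{i+1}+\rho\sigma_i$. Hence $\sigma_i\le\sum_{d<i}\alpha_{i-d}\rho^d$. Averaging over the ordering with (7) gives

$$\|\sigma_i\|_2\le2/M\quad(i\le2M),\qquad\|\sigma_{2M+1}\|_2\le2^{-M}/M.\tag{8}$$

**Step 3: a martingale decomposition.** Let $a_i=\mathrm E_\omega\tilde a_i$ and $\bar K_i=\mathrm E_{U_i}K_i$, where $K_i=I-D_i$. Since the $U_i$ are independent,

$$a_{i+1}=\alpha_{i+1}\partial f+a_i-\bar K_ia_i.$$

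Summing over $i$ gives

$$\partial f=\sum_{i=1}^{2M}\bar K_ia_i+a_{2M+1}.\tag{9}$$

Let $X_i$ be the contribution of round $i$, and let $X_{2M+1}$ be the final correction. Define

$$\Delta_i=X_i-\sum_A\lambda_A\,\bar K_ia_i(\mathrm{pre}(A))\quad(i\le2M),$$

$$\Delta_{2M+1}=X_{2M+1}-\sum_A\lambda_A\,a_{2M+1}(\mathrm{pre}(A)).$$

By (9), the error of the estimator equals $\sum_i\Delta_i$.

Given the ordering, the earlier rounds and the two window buckets of round $i$, the function $g^{\tilde a_i}$ is bounded. Lemma 1 and (4) show that $\Delta_i$ has conditional mean zero. The same holds for $\Delta_{2M+1}$, because $\mathrm E\widehat N=N$ and $A^*$ has law $\lambda/N$ independently of $\widehat N$.

Step 4 shows that these differences are square integrable. They are therefore orthogonal, and the estimator is unbiased.

**Step 4: the variance.** Fix the ordering, a round $i\le2M$ and a type $A$. Split the run in (3) by level, writing $g^{\tilde a_i}(t,A\cap R_t)=\sum_bg_b(t)$. Only levels with $2^b\le\Lambda(A)$ occur.

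Fix $t\in W_\ell$ and the working bucket, and put $y=2^{\ell+b}/c$. Let $Q$ and $Q'$ be the smallest and largest prefixes of $A\cap R_t$ with level $b$, if any exist. A nonempty piece at level $b$ requires both $cZ(Q)>2^\ell$ and $cZ(Q')\le2^{\ell+1}$. By Lemma 2(a), its probability is at most

$$\phi(y)=\min\{2e^{1-y},\,64y^2\}.$$

The piece is a flat run that is independent of $\tilde a_i$. Consequently

$$\mathrm E\int g_b(t)^2dt\le\sigma_i^2\sum_\ell2^{-\ell}\phi(y)=\sigma_i^2\,\frac{2^b}c\sum_\ell\frac{\phi(y)}y\le C\sigma_i^2\,2^b.$$

Here $c$ has been absorbed in $C$. Minkowski's inequality over $b$ gives

$$\mathrm E\int g^{\tilde a_i}(t,A\cap R_t)^2dt\le C\sigma_i^2\Lambda(A).$$

By Lemma 1 and (8), $\mathrm E\Delta_i^2\le C\mathcal E_r/M^2$. The $2M$ rounds thus contribute $O(\mathcal E_r/M)$.

For the final term, $\mathrm E\widehat N^2=2N^2$, and $\mathrm{pre}(A^*)$ splits into at most $J$ flat runs. By (8) and Lemma 2(c),

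$$\mathrm E\Delta_{2M+1}^2\le\frac{2N^2J^2}{4^MM^2}\le\frac{2e\,rJ^4}{4^M}\cdot\frac{\mathcal E_r}{M^2}=O(\mathcal E_r/M).$$

This proves the bound $C\mathcal E_r/m$. The other forms follow from Lemma 2(c), from $\mathcal E=|\bigcup_j\mathcal T_j\times\mathcal T_j|$, and from $J^{1/r}\le2$ when $r\ge\log J$.

**Step 5: the running time.** Evaluate (6) recursively by (5), drawing each $U_i$ when first needed. Each run visited costs two evaluations of $f$. Its children can be found in $O(J^2)$ operations, because $w$ takes at most $2J$ values.

The number of runs visited is at most the number obtained by splitting every run into flat pieces. By Lemma 3 and (7), a flat run has at most two descendants in expectation, counting itself. A record $(t,B)$ starts at most $|B|$ flat runs, and these sizes sum to $Jr$ in each bucket. So $O(mrJ)$ runs are visited in expectation. □

### 7.4 Proof of Proposition 1

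Partition $(0,\infty)$ into cells $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. Store the cell index of each value, clamped to the cells meeting $[\varepsilon/\bar N,1/\varepsilon]$. This takes $O(\log(1/\varepsilon)+\log\log\bar N)$ bits. A given value is out of range with probability at most $2\varepsilon$. To decode a bucket, draw one uniform point in each occupied cell and give it to all streams in that cell.

By memorylessness,

$$\Pr\big(Y_i<Y_j\le(1+\varepsilon)Y_i\big)\le\varepsilon n_j\,\mathrm E\min(Y_i,Y_j)\le\varepsilon.$$

So, except with probability $O(J^2\varepsilon)$, the distinct values of a bucket are in range and occupy distinct cells.

For a fixed pattern of order and ties, their density is proportional to $e^{-H}$, where $H=\sum_A\lambda_A\max_{j\in A}Y_j$. On a product of cells, $H$ varies by at most $\varepsilon$ times its minimum there. The conditional law is therefore within total variation $\varepsilon H$ of uniform. Finally, $\mathrm EH\le\sum_jn_j\mathrm EY_j=J$.

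The total distance is $O(mJ^2\varepsilon)$. Take $\varepsilon=\gamma/(CmJ^2)$. □

### 7.5 Proof of Theorem 3

Put

$$\eta=\min\big\{(4m\mathcal E_r)^{-1/2},\ 1/\max_x\Lambda(A_x)\big\}.$$

For each type $A$ that occurs, choose a rational $\varepsilon_A\in[\eta\Lambda(A)/2,\ \eta\Lambda(A)]$. Then $\varepsilon_A\le1$.

We build two systems, indexed by $z\in\{0,1\}$. Half of the copies of type $A$ keep their type and form the *background*. Of the other half, a fraction

$$2^{-|A|}\big(1-z\varepsilon_A(-1)^{|B|}\big)$$

receives type $B$, for each $B\subseteq A$. Type $\emptyset$ means deletion from all streams. Choose $L_0$ so that all these counts are integers. Both systems then lie in $\mathcal C_L$.

Rescale time and counts by $L$, so that we may compute with $L=1$. The symmetric difference consists of the elements whose type has odd size. Its cardinalities in the two systems differ by

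$$\Delta=\tfrac14\sum_A\lambda_A\varepsilon_A\ge\eta\mathcal E_r/8.$$

Let $Y_j^0$ and $R_t^0$ be defined from the background alone. Then $R_t\subseteq R_t^0$. Reveal all background arrivals. For every other arrival, reveal its time $t$, its original type $A$ and the set $B\cap R_t^0$. The sketches are a function of this information.

Given the background, the other revealed arrivals form a Poisson process. If $A\not\subseteq R_t^0$, summing over a hidden coordinate cancels the sign $(-1)^{|B|}$. So the two intensities for original type $A$ differ only when $t\le Y_A^0$.

The divergence between Poisson processes with intensities $\mu_1$ and $\mu_0$ is at most $\int(\mu_1-\mu_0)^2/\mu_0$. Also, $\mathrm EY_A^0=2\mathrm EY_A\le4/\Lambda(A)$ by Lemma 2(a). The divergence for $m$ buckets is therefore at most

$$m\sum_A\frac{\lambda_A}2\,\varepsilon_A^2\,\mathrm EY_A^0\le2m\eta^2\mathcal E_r=:\beta\le\tfrac12 .$$

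By (1), an unbiased estimator has variance at least $\Delta^2/(8\beta)\ge2^{-10}\mathcal E_r/m$ on one of the two systems.

Under the additional condition on $m$, we have $\eta=(4m\mathcal E_r)^{-1/2}$. Then (1) gives $\Delta^2/16\ge2^{-12}\mathcal E_r/m$ for any estimator.

For $r=1$, assign each element to one stream containing it and count the pairs within each class. This gives $\mathcal E\ge N^2/J$. Since $\Lambda(A_x)\le N$, the condition holds when $m\ge J$. □

### 7.6 Proof of Theorem 4

Split the buckets into a pilot group of size $m_0=\lfloor m^{2/3}\rfloor$, a main group of size $m_1=m-2m_0$, and a final group of size $m_0$. Let $\hat\tau_R$ and $\bar\tau_R$ be the averages of $\tau_R$ over the pilot and main groups.

Let $\hat\pi$ be the empirical law of the first types in the pilot group. Let $\hat\Pi_R$ be the corresponding projections in $L^2(\hat\pi)$. On the support of $\hat\pi$, solve

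$$\Big(\sum_R\hat\tau_R\hat\Pi_R\Big)\hat h=f.$$

The operator is at least $\hat\tau_{[J]}I$, so the solution exists. Put $g_R(B)=\mathrm E_{\hat\pi}[\hat h(A)\mid A\cap R=B]$. Set $g_R(B)=0$ if $B=\emptyset$ or the conditioning event has probability zero. Define

$$u(A)=f(A)-\sum_R\bar\tau_R\,g_R(A\cap R).$$

The estimator is

$$\frac1{m_1}\sum_{\text{main records }(t,B)}g_{R_t}(B)+\mathrm{PU}(u),$$

with $\mathrm{PU}$ computed on the final group. The linear system has order at most $m_0$, and at most $mJ$ sets $R$ occur. So the running time is polynomial.

The compensator of the first term is $\lambda(f-u)$. By Lemma 1 and (2), the estimator is unbiased, with variance

$$\frac1{m_1}\sum_{R,A}\mathrm E[\tau_R]\,\lambda_A\,\mathrm E\big[g_R(A\cap R)^2\big]+O\big(N\,\mathrm E\lambda(u^2)/m_0\big).\tag{10}$$

For integrability, let $\hat\pi_{\min}\ge1/m_0$ be the least positive mass of $\hat\pi$. Then

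$$\max|g_R|\le\max|\hat h|\le\hat\pi_{\min}^{-1/2}/\hat\tau_{[J]}.$$

The denominator is gamma distributed with shape $m_0\ge5$, so the variance is finite.

Now fix the system and let $m\to\infty$. Except with exponentially small probability, $\hat\pi(A)\ge\pi(A)/2$ for every type $A$. Hence every fixed moment of $\max|g_R|$ is eventually bounded.

By the law of large numbers, $g_R(A\cap R)$ converges in probability, and thus in mean square, to $\Pi_R\mathcal I^{-1}f(A)$. The first term of (10) is therefore $(V+o(1))/m$.

On the support of $\hat\pi$,

$$u(A)=\sum_R(\hat\tau_R-\bar\tau_R)\,g_R(A\cap R).$$

Each difference $\hat\tau_R-\bar\tau_R$ has $L^4$ norm $O(m_0^{-1/2})$, and a type is missed with exponentially small probability. Hölder's inequality gives $\mathrm E\lambda(u^2)=O(1/m_0)$. So the second term of (10) is $O(m^{-4/3})$. □

### 7.7 Proof of Proposition 2

Pair stream $2i-1$ with stream $2i$, and leave any unpaired stream empty. Give this pair a private universe of $b=4s$ pairs of blocks. Each block has size $L_i=\lfloor n_{2i}/b\rfloor\ge n_{2i}/(2b)$.

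The two streams each take one block from every pair, according to independent uniform vectors $\xi,\zeta\in\{\pm1\}^b$. Their union has size $L_i(3b-\langle\xi,\zeta\rangle)/2$.

Reveal the shared randomness, all summaries and all vectors $\zeta$. The different pairs of streams remain independent. Let $\mu_j$ be the conditional mean of $\xi_j$. The chain rule and Pinsker's inequality give $\sum_j\mathrm E\mu_j^2\le2s\ln2\le b/2$.

Averaging over $\zeta$, the expected conditional variance of $\langle\xi,\zeta\rangle$ is $\sum_j(1-\mathrm E\mu_j^2)\ge b/2$. So the mean square error is at least

$$\sum_i\frac{L_i^2b}8\ge\sum_i\frac{n_{2i}^2}{128s}\ge\sum_{j\ge2}\frac{n_j^2}{256s}.\qquad\square$$
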